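\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\ceiling}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{A Randomized Approximation Scheme for Total Completion Time on Arbitrarily Many Shared Machines, One of Them Reliable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In multitasking scheduling with shared processing, routine activities leave each machine only a time-dependent fraction of its capacity, the sharing ratio, for the primary jobs. Call a machine reliable if its sharing ratio never falls below a constant $e_0>0$. Fu, Huo and Zhao gave an approximation scheme for the total completion time when the number of machines is fixed and all but one of them are reliable. They asked whether several machines may have arbitrary ratios. We show that one reliable machine is enough, even when the number of machines is part of the input: there is a randomized polynomial time approximation scheme, which can be made deterministic for a fixed number of machines. The scheme cannot be made fully polynomial, already on three machines, unless $P=NP$. Under the randomized Gap Exponential Time Hypothesis, the exponent of the running time cannot be $o(1/\sqrt{\epsilon})$ when the number of machines is part of the input. Our exponent is polynomial in $1/\epsilon$.
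\end{abstract}

\end{frontmatter}

\section{Introduction}

A service team seldom has all of its members available for its main work. Meetings, maintenance and breaks are planned in advance, and each of them takes away part of the team for a while. Hall, Leung and Li \cite{hll16} modeled such a team as a machine that is shared between routine jobs and primary jobs. Fu, Huo and Zhao \cite{fhz} extended the model to parallel machines, each with its own calendar of capacities.

If every team can come almost to a standstill, the total completion time cannot be approximated unless $P=NP$ \cite{fhz}, because a tiny packing error may cause an enormous delay. Some guarantee of service is therefore needed. In this paper we show that it suffices to guarantee a minimum level of service on one team, however many other teams there are.

\subsection{Problem Definition}

There are $m$ machines $M_1,\dots,M_m$ and $n$ primary jobs, all available at time $0$. Job $j$ needs $p_j>0$ units of work on one machine, and each machine processes its jobs one after another. The sharing ratio of $M_i$ at time $t$ is $e_i(t)\in[0,1]$. It is piecewise constant, and the input lists its breakpoints and its values $e_{i,1},e_{i,2},\dots$. By time $t$ the machine can perform $A_i(t)=\int_0^t e_i(s)\,ds$ units of work. If job $j$ and its predecessors on $M_i$ have total size $x$, its completion time is $C_j=\min\{t:A_i(t)\ge x\}$, or $\infty$ if there is no such $t$. The \emph{cost} of a schedule is $\sum_j C_j$, and $\OPT$ is the minimum cost. All data are rational, and $\mathcal L$ denotes the length of the input.

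The ratios in \cite{fhz} are positive. Our hardness results use positive ratios only. Our algorithm also accepts the ratio $0$, so it covers resumable jobs on machines with unavailable periods.

A machine is \emph{reliable} if its ratio is always at least a given constant $e_0\in(0,1]$. As in \cite{fhz}, $P_m,e_{i\le m_1,k}\ge e_0\mid\mid\sum C_j$ denotes the problem in which $m$ is fixed and the first $m_1$ machines are reliable. Our subject is $P,e_{1,k}\ge e_0\mid\mid\sum C_j$, in which $m$ is part of the input and only $M_1$ is required to be reliable.

\subsection{Literature Review}

Baker and Nuttle \cite{bn80} considered a single resource whose availability varies over time. On one shared machine the Shortest Processing Time first (SPT) rule minimizes the total completion time, while the weighted problem is strongly NP-hard \cite{hll16}. Megow and Verschae \cite{mv18} gave a polynomial time approximation scheme (PTAS) for the weighted problem on one machine of varying speed. Lee and Liman \cite{ll93} obtained the ratio $3/2$ for two machines of which one shuts down, and Mosheiov \cite{mo94} gave an asymptotically optimal heuristic for several machines with limited availability. For the makespan, Diedrich et al.\ \cite{djpt10} gave a PTAS for a fixed number of machines with reservations, one of which is always available.

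The closest work is that of Fu, Huo and Zhao \cite{fhz}. With $m_1$ reliable machines, their SPT-ECT rule has ratio $\ceiling{m/m_1}/e_0$, which is $m/e_0$ for our problem. For fixed $m$ and $m_1=m-1$ they gave a fully polynomial scheme (FPTAS), with $m$ in the exponent of the running time. They left open whether an approximation scheme exists when $m>2$ and more than one machine has arbitrary ratios. Their streaming scheme \cite{fhzs} assumes that $m$ is fixed and that all machines are reliable.

Several of our tools are known. We stretch time to make room for additional jobs, as Afrati et al.\ \cite{af99} do. We enumerate logarithmically many budgets as in Chekuri and Khanna \cite{ck05}, round jobs to the largest member of a group as in bin packing \cite{fl81}, and round profits while keeping sizes exact as in Ibarra and Kim \cite{ik75}. Controlling linear constraints by a convex potential along a random order comes from online linear programming; see Agrawal and Devanur \cite{ad15}, and Gupta and Molinaro \cite{gm16}, from whom we also take the idea of treating the two halves of the order separately. We apply such a potential inside a dynamic program. Bamas, Li and Rohwedder \cite{blr25} add packing constraints to general dynamic programs by rounding a linear program. They allow multiplicative violations, whereas we need small additive ones.

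\subsection{New Contribution}

Our main result, Theorem~\ref{thm:main}, is a randomized PTAS for $P,e_{1,k}\ge e_0\mid\mid\sum C_j$. It always schedules all jobs within the given capacities, its expected cost is at most $(1+\epsilon)\OPT$, and its running time is
\[
\left(\frac{n}{\epsilon e_0}\right)^{\mathrm{poly}(1/(\epsilon e_0))}\mathcal L^{O(1)}.
\]
For fixed $m$ it can be made deterministic, which answers the question of \cite{fhz}. Both restrictions of the scheme in \cite{fhz} are thus removed: the number of arbitrary machines rises from $1$ to $m-1$, and $m$ no longer appears in the exponent. The exponent is large, and the result is meant to settle approximability rather than to compete with \cite{fhz} in the case treated there.

Two lower bounds complement the scheme. There is no FPTAS for $m=3$ and $e_0=1$ unless $P=NP$ (Theorem~\ref{thm:nofptas}). When $m$ is part of the input, the randomized Gap Exponential Time Hypothesis (Gap-ETH) excludes running time $f(\epsilon)\mathcal L^{o(1/\sqrt\epsilon)}$ for every function $f$ (Theorem~\ref{thm:noeptas}).

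Section~\ref{sec:hard} contains the lower bounds. Section~\ref{sec:ptas}, which can be read independently, presents the scheme. Section~\ref{sec:end} lists the remaining questions.

\section{Hardness of Approximation}\label{sec:hard}

\subsection{Three Machines}

\begin{theorem}\label{thm:nofptas}
Unless $P=NP$, there is no FPTAS for $P_3,e_{1,k}\ge e_0\mid\mid\sum C_j$, even if $e_0=1$.
\end{theorem}

\begin{proof}
Given positive integers $a_1,\dots,a_{2q}$ with even sum $2A$, it is NP-hard to decide whether $q$ of them have sum $A$ \cite{gj79}. Let $Z=12q^2A$ and $D=3\binom{q+1}{2}$. Create $2q$ jobs of sizes $Z+a_j$ and $q$ extra jobs of size $Z+2A$. Machine $M_1$ always has ratio $1$. Machines $M_2$ and $M_3$ have ratio $1$ until time $qZ+A$ and ratio $1/((D+1)Z)$ afterwards.

If the answer is yes, put the two halves on $M_2$ and $M_3$ and the extra jobs on $M_1$. The cost is at most $D(Z+2A)\le(D+\frac12)Z$.

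Conversely, consider a schedule of cost less than $(D+1)Z$. The loads of $M_2$ and $M_3$ are integers, so they are at most $qZ+A$. If $M_i$ has $q_i$ jobs, the cost is at least $Z\sum_i\binom{q_i+1}{2}$, which forces $q_1=q_2=q_3=q$. Then neither $M_2$ nor $M_3$ has an extra job, and their jobs give the desired partition. An FPTAS with $\epsilon=1/(4D+4)$ would therefore decide the problem.
\end{proof}

\subsection{Arbitrarily Many Machines}

The randomized Gap-ETH \cite{di16,mr17} asserts the following for some constants $\alpha,\gamma_0>0$. Given a 3-CNF formula with $v$ variables and $O(v)$ clauses, no bounded-error randomized algorithm with running time $O(2^{\alpha v})$ distinguishes satisfiable formulas from those in which every assignment violates a $\gamma_0$ fraction of the clauses. By a gap-preserving reduction of linear size \cite[pp.~315--318]{pa94} (see also \cite{knw}), we may assume that each clause has at most three variables and each variable occurs in at most three clauses.

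\begin{claim}\label{claim:cover}
Such a formula can be turned into a family of $4$-element subsets of $\{1,\dots,N\}$, with $N=O(v)$ and each element in at most $7$ sets, so that the following holds for a constant $\gamma\in(0,1)$. In the satisfiable case some $N/4$ sets cover all elements. In the other case any $N/4$ sets miss at least $\gamma N$ elements.
\end{claim}

\begin{proof}
Discard the variables that do not occur. For each occurrence of a variable $x$ in a clause $C$, create elements $(x,C,0)$ and $(x,C,1)$. For each variable $x$ and value $b$, create the set $\{(x,C,b):C\ni x\}$. For each clause $C$ and each satisfying assignment $\psi$ of its variables, create the set $\{(x,C,1-\psi(x)):x\in C\}$. Give each variable and each clause one or more private elements, added to all of its sets, so that every set has size $4$. A satisfying assignment yields an exact cover.

If $N/4$ sets miss $y$ elements, then at most $2y$ elements are not covered exactly once. Give a variable the value $b$ whenever its set for $b$ is its only chosen set. A clause is satisfied if its occurrence elements, its private elements and the private elements of its variables are all covered exactly once. So at most $6y$ clauses are violated.
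\end{proof}

\begin{theorem}\label{thm:noeptas}
Under the randomized Gap-ETH, $P,e_{1,k}\ge e_0\mid\mid\sum C_j$ has no deterministic or randomized approximation scheme with running time $f(\epsilon)\mathcal L^{o(1/\sqrt\epsilon)}$, for any function $f$, even if $e_0=1$.
\end{theorem}

\begin{proof}
Take a family of $M\le 7N/4$ sets from Claim~\ref{claim:cover}. Fix a positive integer $s$; asymptotic notation in the construction refers to $N\to\infty$. Let $\theta=\ln(1+1/s)$, $t_l=(1+1/s)^l$, and
\[
T=t_N,\qquad H=\ceiling T,\qquad K=N^2H^3,\qquad P=K/\lceil\sqrt N\rceil .
\]
Machine $M_1$ always has ratio $1$. Each set gets a machine that has ratio $1$ during $(t_{l-1},t_l]$ for each of its elements $l$, and again from time $T$ until its total capacity reaches $P$. At all other times its ratio is $0$. We then replace every ratio $0$ by $(KN)^{-2}$, which adds at most $1/(KN)$ to the capacity of a machine up to time $KN$.

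There are $M-N/4$ long jobs of size $P$. For each integer $r$ with $K/H\le r<K$ there is a short job $r$ of size $K/(r(r+1))$. These sizes lie between $1/K$ and $N^{-2}$. Job $r$ and all shorter jobs have total size $K/r-1\le T$. The input length is $e^{3\theta N}N^{O(1)}$.

Suppose that there is an exact cover. Put one long job on each set machine outside the cover, at total cost $O(NP)=o(KN)$. In each window $(t_{l-1},t_l]$, two of the remaining machines have ratio $1$. Fill these windows in turn by list scheduling the short jobs in SPT order. At most $2N^{-2}$ capacity is wasted per window, so job $r$ finishes by time $K/(2r)+3$. Hence
\begin{equation}\label{eq:yes}
\OPT\le KN\left(\theta/2+o(1)\right).
\end{equation}

Now suppose that any $N/4$ sets miss $\gamma N$ elements, and consider a schedule of cost at most $KN$. A set machine with a long job has no other job. If $M_1$ has $x$ long jobs, then $Px^2/2\le KN$, so $x=o(N)$. Exactly $N/4+x$ set machines have no long job. Let $c_l$ be the number of their sets that contain $l$. Then $\sum_l c_l=N+o(N)$, and $c_l=0$ for at least $\gamma N-o(N)$ elements.

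Write $c(t)=c_l$ on $(t_{l-1},t_l]$ and $W(t)=2+t+\int_1^t c$. At a time $t\in[1,T]$ the finished short jobs have total size at most $W(t)-1$, so at least $K/W(t)-K/H$ short jobs are unfinished. Put $g(\tau)=e^{-\tau}W(e^\tau)$. Integrating over $t$ gives
\[
\sum_j C_j\ge K\int_0^{\theta N}\frac{d\tau}{g(\tau)}-K .
\]
We have $g(0)=3$, and $g'=1+c_l-g$ on $((l-1)\theta,l\theta)$. Thus $1\le g\le 8$ and
\[
\int_0^{\theta N}(g-2)\,d\tau=\theta\sum_l(c_l-1)+g(0)-g(\theta N)=o(N).
\]
On an interval with $c_l=0$ the function $g$ is nonincreasing, and $g'\le-1/2$ whenever $|g-2|\le\theta/8$. So $|g-2|>\theta/8$ on at least half of the interval, and the integral of $(g-2)^2$ over it is at least $\theta^3/128$. The identity $\frac1g=\frac12-\frac{g-2}{4}+\frac{(g-2)^2}{4g}$ now gives
\begin{equation}\label{eq:no}
\OPT\ge KN\left(\theta/2+\gamma\theta^3/4096-o(1)\right).
\end{equation}
This bound also holds if no schedule has cost at most $KN$.

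Let $\epsilon=\gamma\theta^2/10^4$. A schedule of cost at most $(1+3\epsilon)\OPT$ separates \eqref{eq:yes} from \eqref{eq:no}. By Markov's inequality, even a scheme whose ratio holds only in expectation finds one with probability at least $2/3$. With the stated running time it would take $O(2^{\alpha(s)N})$ steps, where $\alpha(s)\to0$ as $s\to\infty$. This contradicts the hypothesis.
\end{proof}

\section{Approximation Scheme}\label{sec:ptas}

The capacity of an arbitrary machine cannot be rounded. We therefore respect all capacities exactly, leave some jobs out, and insert them on $M_1$ at the end. If an optimal schedule has $\omega_i$ jobs of roughly equal size on $M_i$, we can afford to leave out a small fraction of $(\sum_i\omega_i^2)^{1/2}$ of them. Independent random choices on the machines produce an error of this very order, so we have to do better than such choices by a large constant factor, for logarithmically many sizes at once.

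We do this by a dynamic program over the machines in random order. Its state records the leading digits of a few job counts. All other information about the jobs is summarized in one potential, and each state keeps the partial solution of least potential.

\subsection{Preliminary}

Scale so that the longest job has size $1$; then $1\le\OPT\le n^2/e_0$. Assume that $n\ge2$ and that $m$ is even, adding a machine of ratio $0$ if necessary. Let $0<\epsilon\le1/64$. We prove the ratio $1+O(\epsilon)$, and all constants hidden in this section are absolute. Logarithms are binary, and $x^+=\max\{x,0\}$. Set
\begin{gather*}
\delta=\epsilon e_0,\qquad \ell_0=\ceiling{2\log(1/\delta)},\qquad \ell_1=\ell_0+\ceiling{\log n},\\
\Gamma=32\ell_0+2,\qquad d=\ceiling{2\log(\Gamma/\delta)},\qquad u=\ceiling{2\log(n/\delta)}.
\end{gather*}
A completion time is a nondecreasing function of the work done up to it. Hence SPT is an optimal order on each machine, and deleting or shortening a job delays no other job.

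\emph{Class} $k\ge0$ is the set $J_k=\{j:2^{-k-1}<p_j\le2^{-k}\}$, and $n_k=|J_k|$. For a set $R$ of jobs let
\[
Q(R)=\sum_k2^{-k}|R\cap J_k|^2 .
\]

\begin{lemma}\label{lem:insert}
Suppose that the jobs outside $R$ have a schedule of cost $C$. Adding $R$ to $M_1$ and resequencing $M_1$ by SPT gives a schedule of cost at most $(1+\epsilon)(C+4Q(R)/\delta)$.
\end{lemma}

\begin{proof}
Let $r_k=|R\cap J_k|$, and let $D_j$ be the completion time of $j\in R$ when $R$ is processed alone by SPT at ratio $1$. By the Cauchy--Schwarz inequality,
\[
\sum_{j\in R}D_j\le\sum_{s\ge0}\sum_k2^{-(k+s)}r_kr_{k+s}\le\sum_{s\ge0}2^{-s/2}Q(R)\le4Q(R).
\]
Give $j\in R$ the key $D_j/\delta$, and give each job already on $M_1$ its completion time as key. The jobs with key at most $t$ have total size at most $A_1(t)+\epsilon e_0t\le A_1((1+\epsilon)t)$. In the order of the keys, each job thus finishes by $1+\epsilon$ times its key. SPT is no worse.
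\end{proof}

The jobs of the classes $k>u$ will always be left out. They contribute at most $2^{-u}n^2\le\delta^2$ to $Q(R)$.

Fix an optimal schedule $S^*$, and let $\omega_{ik}$ be the number of jobs of class $k$ that it puts on $M_i$. A vector $(\sigma_0,\dots,\sigma_u)$ of positive integers is a \emph{valid budget} if
\begin{equation}\label{eq:budget}
\sum_i\omega_{ik}^2\le\sigma_k^2\quad(0\le k\le u),\qquad \sum_{k\le u}2^{-k}\sigma_k^2\le42\,\OPT .
\end{equation}
In particular, a valid budget has $n_k\le\sigma_k^2$.

\begin{lemma}\label{lem:budget}
One can list $(n/\delta)^{O(1)}$ vectors, with entries at most $(n/\delta)^{O(1)}$, one of which is a valid budget.
\end{lemma}

\begin{proof}
The $r$-th job of class $k$ on a machine finishes no earlier than $r2^{-k-1}$. With $V_k=\sum_i\omega_{ik}^2$ we obtain $\sum_k2^{-k}V_k\le4\,\OPT$. Enumerate the powers of two $G\in[1,2n^2/e_0]$ and the at most $2^{5(u+1)}$ vectors of positive integers $(v_0,\dots,v_u)$ with sum at most $5(u+1)$. For each choice put $\sigma_k=\lceil(v_k2^kG/(u+1))^{1/2}\rceil$. The list includes the choice $\OPT\le G<2\,\OPT$ and $v_k=1+\floor{(u+1)2^{-k}V_k/G}$. For it, $\sigma_k^2\ge V_k$ and $\sum_k2^{-k}\sigma_k^2\le2+20G\le42\,\OPT$.
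\end{proof}

The definitions below are made for each vector $\sigma$ of the list. A nonempty class $k\le u$ is \emph{supplied} if there is a class $k'$ with
\begin{equation}\label{eq:donor}
d\le k'\le k-d\qquad\text{and}\qquad 2^k\sigma_k\le2^{k'}n_{k'} .
\end{equation}
The least such $k'$ is its \emph{donor}, and we write $k\to k'$. The other nonempty classes $k\le u$ are \emph{critical}. A supplied class will obtain spare room from a few jobs of its donor. For a critical class we have to record counts, and the next lemma explains why this is affordable.

\begin{lemma}\label{lem:critical}
$\prod_{k\text{ critical}}\max\{1,n_k/\sigma_k\}\le(n/\delta)^{O(d)}$.
\end{lemma}

\begin{proof}
The classes $k<2d$ contribute at most $n^{2d}$. For $k\ge d$ let $H_k$ be the maximum of $1$ and the numbers $2^{k'}n_{k'}$ with $d\le k'\le k$. This sequence is nondecreasing. A critical class $k\ge2d$ has $2^k\sigma_k\ge H_{k-d}$ and $2^kn_k\le H_k$, so its factor is at most $H_k/H_{k-d}$. The product of these quotients over $2d\le k\le u$ telescopes to at most $(2^un)^d$.
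\end{proof}

\subsection{Configurations, Labels and Tests}

\paragraph{Groups}
Order each nonempty class $k\le u$ by nondecreasing size, with positions $r=0,\dots,n_k-1$. For $\ell_0\le\ell\le\ell_1$, two jobs of the class are in the same \emph{$\ell$-group} if they agree in both $\floor{256^\ell r/n_k}$ and $\ceiling{256^\ell2^{k+1}p_j}$. The $\ell$-groups are intervals of the order, and there are at most $2\cdot256^\ell$ of them. Within an $\ell$-group, positions differ by less than $256^{-\ell}n_k$ and sizes differ by less than $256^{-\ell}2^{-k-1}$. Each $\ell$-group with $\ell<\ell_1$ is a union of $(\ell+1)$-groups, and the $\ell_1$-groups are singletons.

A \emph{coarse set} consists of an $\ell_0$-group and all later jobs of its class. A \emph{fine set of level $\ell$}, where $\ell_0\le\ell<\ell_1$, is a nonempty set consisting of the jobs of an $\ell$-group that precede one of its $(\ell+1)$-groups. A class has at most $2\cdot256^{\ell+1}$ fine sets of level $\ell$. Such a set $I$ omits the last job of its $\ell$-group, so
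\begin{equation}\label{eq:finesize}
1\le|I|<256^{-\ell}n_k .
\end{equation}
By following the groups that contain the first job of a suffix, we get the following.

\medskip\noindent\textbf{Fact 1.} Every nonempty suffix of a class is obtained from a coarse set by removing disjoint fine sets contained in it, at most one of each level.

\paragraph{Configurations}
We first fill the machines with \emph{slots} and assign the jobs to slots afterwards. Each job $j$ of a class $k\le u$ defines a slot type of size $p_j$. A slot of this type can hold $j$ or any earlier job of the class. Each supplied class $k$ has an additional \emph{reserve} type $\res_k$ of size $2^{-k}$, whose slots can hold any job of the class. For a multiset $c$ of slots and a set $S$ of types, $c(S)$ is the number of slots with type in $S$. Thus $c(J_k)$ does not count reserve slots.

Let $\lambda_{k\ell}=2^\ell/\sigma_k$. A \emph{configuration} is a multiset $c$ of slots with $c(J_k)\le n$ and $c(\res_k)\le n$ for all $k$, such that
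\begin{equation}\label{eq:admissible}
c(I)>0\ \Longrightarrow\ \lambda_{k\ell}\,c(J_k)\le1
\end{equation}
for every fine set $I$ of class $k$ and level $\ell$. We write $\cost_i(c)$ for the total completion time of the slots of $c$ in SPT order on $M_i$. For a tuple $\mathbf c=(c_1,\dots,c_m)$ of configurations, $\mathbf c(S)=\sum_ic_i(S)$ and $\cost(\mathbf c)=\sum_i\cost_i(c_i)$.

\paragraph{Labels}
The \emph{tracked sets} of a critical class $k$ are its coarse sets $S$, and for them we put $b_S=n_k$. A supplied class $k$ has the single tracked set $S=\{\res_k\}$, with $b_S=\Gamma\sigma_k$. In both cases let
\[
\tau_S=\delta^2\sigma_k,\qquad g_S=\ceiling{\tau_S^2/b_S}.
\]
The \emph{label} of a configuration $c$ is the vector $(\floor{c(S)/g_S})_S$, indexed by all tracked sets. The label of a sequence of configurations is the sum of their labels. We use only labels in the box $\Xi=\prod_S\{0,\dots,\floor{b_S/g_S}\}$. The algorithm also enumerates a vector $\kappa$ of integers $0\le\kappa_S\le b_S/\tau_S$, which estimates the total remainders that the label ignores.

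\begin{lemma}\label{lem:count}
Both $|\Xi|$ and the number of vectors $\kappa$ are at most $(n/\delta)^{O(\delta^{-17})}$.
\end{lemma}

\begin{proof}
Since $b_S/g_S\le(b_S/\tau_S)^2$, both numbers are at most $\prod_S(1+b_S/\tau_S)^2$. The term $1+b_S/\tau_S$ is at most $2^d$ in a supplied class and at most $2^d\max\{1,n_k/\sigma_k\}$ in a critical class $k$. Each class has at most $B=2\cdot256^{\ell_0}=O(\delta^{-16})$ tracked sets. By Lemma~\ref{lem:critical} and $2^{u+1}=(n/\delta)^{O(1)}$, the product is $(n/\delta)^{O(dB)}$. Finally, $d=O(\log(1/\delta))$.
\end{proof}

\paragraph{Tests}
For each class $k'$ define
\[
\rho_{k'}=\Big\lceil2^{k'+1}\,\Gamma\sum_{k:\,k\to k'}2^{-k}\sigma_k\Big\rceil ,
\]
which is $0$ unless $k'$ is a donor. A \emph{test} $a$ expresses the wish that $\sum_ih_a(c_i)$ should not exceed a target $\beta_a$ by much. It has a function $h_a$ on configurations, a slightly larger function $z_a$, a target $\beta_a$ and a margin $\Lambda_a$. Class $k$ has three kinds of tests.

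\begin{enumerate}
\item[(F)] For each level $\ell$ and fine set $I$ of that level, $\Lambda=8\ell$ and
\[
h(c)=\lambda_{k\ell}c(I),\qquad z(c)=h(c)\big(1+\lambda_{k\ell}c(J_k)\big),\qquad\beta=\lambda_{k\ell}|I|+9\ell .
\]
\item[(S)] If $k$ is supplied, then for each coarse set $U$, $\Lambda=8\ell_0$ and
\[
h(c)=-\frac{c(U)}{\sigma_k},\qquad z=h+\frac{h^2}{2},\qquad\beta=1-\frac{|U|-\rho_k-\delta\sigma_k}{\sigma_k}.
\]
\item[(T)] For each tracked set $S$, $\Lambda=8\ell_0$ and
\[
h(c)=-\frac{c(S)\bmod g_S}{\tau_S},\qquad z=h+\frac{h^2}{2},\qquad\beta=1-\kappa_S .
\]
\end{enumerate}
We repeatedly use $e^x-1\le x+x^2$ for $0\le x\le1$, and $e^x-1\le x+x^2/2$ for $x\le0$. Together with \eqref{eq:admissible}, they show that every test and configuration satisfy
\begin{equation}\label{eq:hz}
h_a(c)\le1,\qquad e^{h_a(c)}-1\le z_a(c).
\end{equation}
Each test of class $k$ has the weight $w_a=96\cdot2^{-k}\sigma_k^2/\delta$. Since $256e^{-8}<1/8$, the sum of $e^{-\Lambda_a}$ over the tests of one class is $O(8^{-\ell_0})=O(\delta^6)$. For a valid budget it follows that
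\begin{equation}\label{eq:E}
\mathcal E:=\sum_aw_ae^{-\Lambda_a}=O(\delta^5)\,\OPT .
\end{equation}

\subsection{Structure of a Near-Optimal Solution}

In this subsection $\sigma$ is a valid budget. We first show that the donors lose few jobs.

\begin{lemma}\label{lem:rho}
$\sum_k2^{-k}\rho_k^2=O(\delta^2)\,\OPT$.
\end{lemma}

\begin{proof}
We have $\rho_k=0$ for $k<d$. Put $\sigma_k=0$ for $k>u$. For $k\ge d$,
\[
2^{-k/2}\rho_k\le2^{-k/2}+2\Gamma\sum_{s\ge d}2^{-s/2}\big(2^{-(k+s)/2}\sigma_{k+s}\big).
\]
By the triangle inequality and \eqref{eq:budget}, the vector $(2^{-k/2}\rho_k)_k$ has Euclidean norm $O(\Gamma2^{-d/2})\sqrt{\OPT}$. Moreover $\Gamma2^{-d/2}\le\delta$.
\end{proof}

The next lemma gives a cheap solution that passes every test in a strong sense. Its main step deals with machines that have many jobs in one small group, which would otherwise make the fine tests fluctuate too much.

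\begin{lemma}\label{lem:structure}
There are configurations $\mathbf c^*=(c_1^*,\dots,c_m^*)$ with label in $\Xi$, and a vector $\kappa$ among those enumerated, such that:
\begin{enumerate}
\item[(1)] $\cost(\mathbf c^*)\le(1+\delta)\OPT$;
\item[(2)] $\mathbf c^*(\res_k)=\Gamma\sigma_k$ for each supplied class $k$;
\item[(3)] $|U|-\rho_k-\delta\sigma_k\le\mathbf c^*(U)\le|U|$ for each coarse set $U$ of class $k$;
\item[(4)] $\sum_i\big(e^{z_a(c_i^*)}-1\big)\le\beta_a$ for each test $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete the classes $k>u$ from $S^*$, and regard each remaining job as a slot of its own type. We modify the sequences on the machines in two steps and then choose $\kappa$. Sorting the final sequences by SPT can only lower their cost.

\medskip\noindent\textbf{Step 1: reserve slots.}
For a donor $k'$, take $\Gamma\sigma_k$ slots of type $\res_k$ for every $k\to k'$. By \eqref{eq:donor}, their total number is at most $\Gamma2^{1-d}n_{k'}\le\delta n_{k'}/2$. Pack them in nonincreasing order of size into bundles of capacity $2^{-k'-1}$. The sizes are powers of two not exceeding this capacity, so every bundle except the last is full. There are thus exactly $\rho_{k'}$ bundles, and $\rho_{k'}\le n_{k'}/2$.

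Replace the $\rho_{k'}$ jobs of class $k'$ that finish first in $S^*$ by these bundles. This delays no other slot. Each new slot finishes by time $2C^{(k')}/n_{k'}$, where $C^{(k')}$ is the total completion time of class $k'$ in $S^*$. So the new slots cost at most $\delta C^{(k')}$. Doing this for all donors gives (1) and (2).

\medskip\noindent\textbf{Step 2: rounding on some machines.}
We treat each class $k$ separately and leave reserve slots untouched. Let $\omega_i\le\omega_{ik}$ be the number of slots with type in $J_k$ now on $M_i$, and let $v_i(I)$ be the number of those with type in $I$. Then $\sum_iv_i(I)\le|I|$.

To \emph{round $M_i$ at level $\ell$}, delete the first $\ceiling{256^{-\ell}\omega_i}$ of these $\omega_i$ slots, and change the type of each of the others to the last job of its $\ell$-group. The total growth is at most $\omega_i256^{-\ell}2^{-k-1}$. This is at most the deleted size, and all deletions precede all growth, so no remaining slot is delayed. Afterwards $M_i$ has no slot in a fine set of level $\ell$ or higher. Its counts in coarse sets and in fine sets of lower levels do not increase, because these sets are unions of $\ell$-groups.

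For $\ell_0\le\ell<\ell_1$ put $\theta_{i\ell}=\lambda_{k\ell}\omega_i$. Independently for all pairs $(i,\ell)$ with $\omega_i>4^\ell$, mark the pair with probability $\min\{1,8\theta_{i\ell}\}$. Round each machine at its lowest marked level, if it has one. A marked pair causes at most $2\cdot4^{-\ell}\omega_i$ deletions, so the expected number of deletions is at most
\[
\sum_{\ell\ge\ell_0}\sum_i16\cdot2^{-\ell}\omega_i^2/\sigma_k\le32\cdot2^{-\ell_0}\sigma_k\le\delta\sigma_k/2 .
\]
With probability at least $1/2$ there are at most $\delta\sigma_k$ deletions. Then (3) holds, since rounding keeps each surviving slot in its $\ell_0$-group.

Consider a fine set $I$ of level $\ell$. Write $\lambda=\lambda_{k\ell}$, $\theta_i=\theta_{i\ell}$ and $x_i=\lambda v_i(I)\le\theta_i$. By \eqref{eq:finesize} and $n_k\le\sigma_k^2$, we have $\sigma_k>16^\ell$. If $(i,\ell)$ is marked, then $c_i^*(I)=0$. If it is unmarked, then $\theta_i\le1/8$: for $\omega_i>4^\ell$ this follows from the marking rule, and otherwise $\theta_i\le8^\ell/\sigma_k<2^{-\ell}$. In particular \eqref{eq:admissible} holds, so the $c_i^*$ are configurations.

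For an unmarked pair, the test of $I$ has $z(c_i^*)\le x_i(1+\theta_i)$. Using $x_i\le\theta_i\le1/8$ we get
\[
e^{z(c_i^*)}-1\le y_i:=x_i(1+3\theta_i),\qquad e^{y_i}-1\le x_i(1+5\theta_i).
\]
Let $Y$ be the sum of $y_i$ over the $i$ for which $(i,\ell)$ is unmarked. By independence and $(1-8\theta_i)(1+5\theta_i)\le1$,
\[
\ln\E e^Y\le\sum_ix_i+5\sum_{i:\,\omega_i\le4^\ell}x_i\theta_i\le\lambda|I|+5\lambda^24^\ell|I|\le\lambda|I|+1 ,
\]
where the last inequality uses \eqref{eq:finesize}. Hence $Y>\lambda|I|+9\ell$ has probability at most $e^{-8\ell}$. The probability that (4) fails for some test (F) of the class is at most $\sum_{\ell\ge\ell_0}2\cdot256^{\ell+1}e^{-8\ell}<1/2$. We can therefore fix the marks so that (3) holds and (4) holds for all tests (F).

\medskip\noindent\textbf{Step 3: the remaining tests.}
By (2) and (3), every tracked set has $\mathbf c^*(S)\le b_S$, so the label of $\mathbf c^*$ lies in $\Xi$. Let $r_i=c_i^*(S)\bmod g_S$, and choose
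\begin{equation}\label{eq:kappa}
\kappa_S=\Big\lfloor\sum_ir_i/\tau_S\Big\rfloor .
\end{equation}
Since $r_i\le g_S-1<\tau_S^2/b_S$ and $\sum_ir_i\le b_S$, we have $\sum_ir_i^2\le\tau_S^2$. So the numbers $h_i=h(c_i^*)$ of a test (T) satisfy $\sum_ih_i^2\le1$ and $\sum_ih_i\le\beta-1$. The same inequalities hold for a test (S), by \eqref{eq:budget} and property (3). In both cases $h_i\le z(c_i^*)\le0$, so $e^{z(c_i^*)}-1\le h_i+h_i^2$. Summing over $i$ proves (4).
\end{proof}

From now on $\mathbf c^*$ and $\kappa$ are those of Lemma~\ref{lem:structure}. The \emph{excess} of a tuple $\mathbf c$ in test $a$ is
\[
X_a(\mathbf c)=\Big(\sum_ih_a(c_i)-\beta_a-4\Lambda_a\Big)^+ .
\]
To \emph{complete} $\mathbf c$, find a maximum matching between the jobs and the slots that can hold them. Put each matched job on the machine of its slot and every other job on $M_1$, and sequence all machines by SPT.

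\begin{lemma}\label{lem:complete}
If $\mathbf c$ has the same label as $\mathbf c^*$, then its completion has cost at most
\[
(1+\epsilon)\Big(\cost(\mathbf c)+\frac14\sum_aw_aX_a(\mathbf c)^2+O(\delta)\,\OPT\Big).
\]
\end{lemma}

\begin{proof}
Consider a class $k$, and index each excess by the set of its test. The tests (F), (S) and (T) give, respectively,
\begin{align*}
\mathbf c(I)&\le|I|+2^{-\ell}\sigma_k(41\ell+X_I),\\
\mathbf c(U)&\ge|U|-\rho_k-\delta\sigma_k-\sigma_k(\Gamma+X_U),\\
\mathbf c(S)&\ge\mathbf c^*(S)-\delta^2\sigma_k(\Gamma+X_S).
\end{align*}
For the third line, the quotients by $g_S$ have the same sum in $\mathbf c$ and $\mathbf c^*$, and \eqref{eq:kappa} compares the remainders. Note that $\delta^2\Gamma=O(\delta)$. In a supplied class, the $\Gamma\sigma_k$ reserve slots of $\mathbf c^*$ cancel the term $\sigma_k\Gamma$ of the second line. In a critical class we use the third line and Lemma~\ref{lem:structure}(3). Either way, each coarse set $U$ satisfies
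\[
\mathbf c(U)+\mathbf c(\res_k)\ge|U|-\rho_k-O(\delta)\sigma_k-\sigma_k(X_U+X_{\res_k}),
\]
where the reserve terms are $0$ in a critical class.

Let $R$ be the set of unmatched jobs. The sets of slots available to the jobs of class $k$ are nested. By the deficiency form of Hall's theorem, $|R\cap J_k|$ is therefore the maximum of $(|D|-\mathbf c(D)-\mathbf c(\res_k))^+$ over the nonempty suffixes $D$ of the class. Decompose $D$ by Fact~1. Since $\sum_{\ell\ge\ell_0}\ell2^{-\ell}=O(\delta)$ and $2+\sum_{\ell\ge\ell_0}4^{-\ell}\le3$, the Cauchy--Schwarz inequality yields
\[
|R\cap J_k|\le\rho_k+O(\delta)\sigma_k+\sigma_k\Big(3\sum_{a\text{ of class }k}X_a^2\Big)^{1/2}.
\]
Square this, multiply by $2^{-k}$, and sum over $k$. By \eqref{eq:budget}, Lemma~\ref{lem:rho} and the bound for the classes $k>u$,
\[
Q(R)\le O(\delta^2)\,\OPT+\frac{\delta}{16}\sum_aw_aX_a^2 .
\]
The matched jobs alone cost at most $\cost(\mathbf c)$, so Lemma~\ref{lem:insert} finishes the proof.
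\end{proof}

\subsection{The Algorithm}

The algorithm needs to choose a configuration for one machine. Given prices $y_a\ge0$, the \emph{value} of $c$ on $M_i$ is $\cost_i(c)+\sum_ay_az_a(c)$.

\begin{lemma}\label{lem:oracle}
There is a deterministic procedure with the following property. Given $M_i$, a label $\xi$, and prices bounded by $(mn/\delta)^{O(1)}$, it runs in time polynomial in $\mathcal L$, $1/\delta$ and the encoding length of the prices, and it either fails or returns a configuration with label $\xi$ and finite cost. If $c'$ is a configuration with label $\xi$ and $\cost_i(c')\le2n^2/e_0$, the procedure succeeds, and the value of its output exceeds that of $c'$ by at most $\epsilon/(2m)$.
\end{lemma}

\begin{proof}
We represent the configurations with label $\xi$ as paths in an acyclic graph of polynomial size. A path visits the classes from $u$ down to $0$. In each class it visits the job types in order, followed by the reserve type if there is one. This is an SPT order. On entering class $k$ the path chooses $\omega=c(J_k)$. A node records the current type, $\omega$, and the number of slots chosen so far in the class. An arc either appends a slot of the current type or moves on, and the path may leave the job types only when the count equals $\omega$. Reserve slots are counted afresh.

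As $\omega$ is known, condition \eqref{eq:admissible} only forbids certain arcs, and the tests (F) contribute a fixed price for each appended slot. On reaching the first type of a coarse set $U$, we know $c(U)$ as $\omega$ minus the current count. There we charge the test of $U$ and, if $U$ is tracked, check its coordinate of $\xi$. The reserve type is charged and checked when the path leaves it.

The \emph{load} of a partial path is the exact total size of its slots. The \emph{charge} of an arc is its price plus, if it appends a slot, the completion time of that slot. Disallow completion times above $2n^2/e_0$. If paths have at most $K$ arcs, round each charge up to a multiple of $\epsilon/(2mK)$. All charges are bounded in absolute value by $(mn/\delta)^{O(1)}$, so only polynomially many rounded totals occur. For each node and rounded total, store a path of minimum load. Return the complete stored path of least total.

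Rounded charges are nondecreasing in the load. By induction along the path of $c'$, each of its nodes stores a path whose load and rounded total are at most those of the corresponding prefix of $c'$. The rounding adds at most $\epsilon/(2m)$ in all.
\end{proof}

Next we define the potential. Let
\[
\phi(x)=\begin{cases}e^x,&x\le0,\\1+x+x^2/2,&x\ge0.\end{cases}
\]
For all real $x$ and $s$,
\begin{equation}\label{eq:phi}
(x^+)^2\le2\phi(x),\quad\ \phi'(x)^2\le2\phi(x),\quad\ \phi(x+s)-\phi(x)\le\phi'(x)(e^s-1).
\end{equation}
The last inequality follows by integration, because $e^{-x}\phi'(x)$ is nonincreasing. Put $\mu_a=(\beta_a+2\Lambda_a)/m$. For configurations $c_1,\dots,c_t$ on machines $M_{i_1},\dots,M_{i_t}$, define
\begin{gather*}
x_a=\sum_{s\le t}h_a(c_s)-t\mu_a-\Lambda_a,\qquad y_a=w_a\phi'(x_a)e^{-\mu_a},\\
F=\sum_{s\le t}\cost_{i_s}(c_s)+\sum_aw_a\phi(x_a).
\end{gather*}
We call $F$ the \emph{potential} and the $y_a$ the \emph{prices} of the sequence.

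\medskip\noindent\textbf{Algorithm 1}

\smallskip\noindent\textbf{Input:} the jobs, the sharing ratios of the machines, $e_0$ and $\epsilon$.

\noindent\textbf{Output:} a schedule of all jobs.

\noindent\textbf{Steps:}
\begin{enumerate}
\item Choose a uniformly random order of the machines, and cut it into two halves of $q=m/2$ machines.
\item For each $\sigma$ from Lemma~\ref{lem:budget} and each $\kappa$ for which all $\beta_a\ge-m$:
\begin{enumerate}
\item For each half separately, build tables $\mathcal T_0,\dots,\mathcal T_q$ with at most one sequence per label. Table $\mathcal T_0$ contains the empty sequence. To build $\mathcal T_{t+1}$, take each sequence of $\mathcal T_t$ and each $\xi\in\Xi$. Apply Lemma~\ref{lem:oracle} to the next machine of the half, with label $\xi$ and the prices of the sequence, and append the result if there is one. For each label in $\Xi$, keep a new sequence of least potential with that label.
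\item For each pair of sequences from the final tables of the two halves, complete the resulting tuple to a schedule.
\end{enumerate}
\item Return the cheapest among these schedules and the SPT schedule of all jobs on $M_1$.
\end{enumerate}

Ties are broken by a fixed rule. In Step 2 we have $\mu_a\ge-1$, so $x_a\le m$ by \eqref{eq:hz}. Hence $y_a\le e(m+1)w_a$, as Lemma~\ref{lem:oracle} requires. The number of tests and all $|z_a(c)|$ are polynomially bounded. It therefore suffices to evaluate prices and potentials to an inverse polynomial additive accuracy for the resulting loss to be at most $\epsilon/(2m)$ per table. Loads and completion times are computed exactly.

\begin{lemma}\label{lem:random}
For a valid budget $\sigma$ and the vector $\kappa$ of Lemma~\ref{lem:structure}, Step 2(b) always considers a tuple $\mathbf c$ with the same label as $\mathbf c^*$, and this tuple can be chosen so that
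\[
\E\Big[\cost(\mathbf c)+\frac14\sum_aw_aX_a(\mathbf c)^2\Big]\le(1+O(\epsilon))\,\OPT .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:structure}(4) gives $\beta_a\ge-m$, so this choice is not skipped. Note that $\sigma$, $\kappa$ and $\mathbf c^*$ do not depend on the random order.

Consider one half $i_1,\dots,i_q$, and let $\xi_t\in\Xi$ be the label of $(c^*_{i_1},\dots,c^*_{i_t})$. By Lemma~\ref{lem:oracle} and induction, $\mathcal T_t$ has a sequence with label $\xi_t$. Let $F_t$, $x_{a,t}$ and $y_{a,t}$ refer to this sequence. It need not agree with $\mathbf c^*$ on any machine, but it is determined by $i_1,\dots,i_t$.

By \eqref{eq:phi} and \eqref{eq:hz}, appending a configuration $c$ increases $w_a\phi(x_{a,t})$ by at most
\[
y_{a,t}\big(e^{h_a(c)}-e^{\mu_a}\big)\le y_{a,t}\big(z_a(c)-\mu_a\big).
\]
Let $i=i_{t+1}$. The call of Lemma~\ref{lem:oracle} with the label of $c_i^*$ produces a candidate for the label $\xi_{t+1}$. Including the numerical loss, we get
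\begin{equation}\label{eq:step}
F_{t+1}\le F_t+\cost_i(c_i^*)+\sum_ay_{a,t}\big(z_a(c_i^*)-\mu_a\big)+\frac\epsilon m .
\end{equation}

Given $i_1,\dots,i_t$, and without conditioning on the other half, $i$ is uniform on the set $N_t$ of the other $m-t\ge q$ indices. So the conditional mean of $z_a(c_i^*)-\mu_a$ is $Z_{a,t}/(m-t)$, where
\[
Z_{a,t}=\sum_{i'\in N_t}\big(z_a(c_{i'}^*)-\mu_a\big).
\]
The set $N_t$ is a uniformly random subset of its size. By Maclaurin's inequality, the mean product of $s$ positive numbers drawn without replacement is at most the $s$-th power of their average. By Lemma~\ref{lem:structure}(4), the numbers $e^{z_a(c_{i'}^*)}$ have average at most $1+\beta_a/m\le e^{\beta_a/m}$. Since $(x^+)^2\le e^x$,
\[
\E\big[(Z_{a,t}^+)^2\big]\le\E e^{Z_{a,t}}\le e^{(m-t)(\beta_a/m-\mu_a)}\le e^{-\Lambda_a}.
\]
Now use $e^{-\mu_a}\le e$, the Cauchy--Schwarz inequality, and the bound $\sum_aw_a\phi'(x_{a,t})^2\le2F_t$ from \eqref{eq:phi}. The sum over $a$ in \eqref{eq:step} has mean at most
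\[
\frac eq\,\E\sum_aw_a\phi'(x_{a,t})Z_{a,t}^+\le\frac eq\sqrt{2\,\E F_t}\,\sqrt{\mathcal E}\le\frac4q\sqrt{\mathcal E\cdot\E F_t}.
\]
The mean of $\cost_i(c_i^*)$ is $\cost(\mathbf c^*)/m$, and $F_0=\mathcal E$. Let $f=\max_{t\le q}\E F_t$, which is finite. Summing \eqref{eq:step} gives
\[
f\le\mathcal E+\frac{\cost(\mathbf c^*)+\epsilon}{2}+4\sqrt{\mathcal Ef}\le\frac{\cost(\mathbf c^*)+\epsilon}{2}+\epsilon f+\frac{5\mathcal E}{\epsilon}.
\]
By \eqref{eq:E} and Lemma~\ref{lem:structure}(1), $f\le(\frac12+O(\epsilon))\OPT$. The same argument applies to the other half.

Let $\mathbf c$ combine the two final sequences just considered. It has the label of $\mathbf c^*$. If $x_a'$ and $x_a''$ are the final values of $x_a$ in the two halves, then $X_a(\mathbf c)=(x_a'+x_a'')^+$. By \eqref{eq:phi}, $X_a(\mathbf c)^2\le4(\phi(x_a')+\phi(x_a''))$. The quantity in the lemma is therefore at most the sum of the two final potentials.
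\end{proof}

\begin{theorem}\label{thm:main}
For $P,e_{1,k}\ge e_0\mid\mid\sum C_j$ and $0<\epsilon\le1/2$, there is a randomized algorithm that always returns a feasible schedule, has expected cost at most $(1+\epsilon)\OPT$, and runs in time
\[
\left(\frac{n}{\epsilon e_0}\right)^{O((\epsilon e_0)^{-17})}\mathcal L^{O(1)}.
\]
For fixed $m$, the same ratio and time bound are achieved deterministically.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:budget}, \ref{lem:complete} and~\ref{lem:random}, Algorithm~1 has expected cost at most $(1+O(\epsilon))\OPT$. Dividing $\epsilon$ by an absolute constant gives the stated ratio. For each pair $(\sigma,\kappa)$, the algorithm applies Lemma~\ref{lem:oracle} at most $m|\Xi|^2$ times and completes at most $|\Xi|^2$ tuples. Lemmas~\ref{lem:budget} and~\ref{lem:count} give the time bound. The order of the machines is the only random choice, so for fixed $m$ we can try all orders and keep the best schedule.
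\end{proof}

The cost is never below $\OPT$. By Markov's inequality, the best of $r$ independent runs with accuracy $\epsilon/2$ thus has cost at most $(1+\epsilon)\OPT$ with probability at least $1-2^{-r}$.

\section{Conclusions}\label{sec:end}

A constant lower bound on the sharing ratio of a single machine turns the total completion time problem from an inapproximable one into one with a randomized PTAS, for any number of machines. Under the randomized Gap-ETH, the exponent of such a scheme cannot be $o(1/\sqrt\epsilon)$.

Two questions remain. The first is whether the scheme can be derandomized when $m$ is part of the input. The second is the correct exponent: we made no attempt to optimize the power $17$, and it is far from the lower bound.

\end{document}
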